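# The Minimax Rate of Non-Convex Personalized Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao and Yener bound the personalized stationarity error of over-the-air federated learning with personal reconfigurable intelligent surfaces (RIS). Their bound has a floor that grows with the regularization weight $\lambda$, the receiver noise and the RIS size. Under the same assumptions on the losses, we remove the floor and determine the optimal rate. Consider $L$-smooth losses and $K$ stochastic gradients per device, with variance at most $\sigma^2$ and second moment at most $G^2$. For every $\lambda<L$ and large $K$, the minimax squared gradient norm is, up to absolute constants,

$$\Big(\sqrt{L/\lambda}-\sqrt{\lambda/L}\Big)\frac{G\sigma}{\sqrt K}.$$

For fixed $\lambda>L$ it is of order $1/K$. A rescheduling of the original personalized update attains these rates with no channel-dependent term. The lower bound holds for all randomized algorithms, even with perfect communication and a known global minimizer.

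## 1. Introduction

Federated learning [2] trains a model from data kept on many devices. Its over-the-air version [3] lets the uplink add the devices' updates, at the price of fading, noise and errors in channel state information (CSI). For a single global model, recent analyses give non-convex rates of order $T^{-1/2}$ after $T$ rounds [5, 6].

Personalization gives every device a second model. In Ditto [4], that model minimizes the local loss plus a quadratic penalty centered at the global model. Mao and Yener [1] carried this formulation to non-convex losses and RIS-assisted uplinks with their algorithm PROAR-PFed. Two terms in their Theorem 1 grow like $T^2$. After tuning, their Corollary 1 retains the floor $\lambda^2\sigma_c^2+2\lambda^2G^2(1+C_N)$, where $\sigma_c^2$ is the noise power and $C_N$ is quadratic in the number $N$ of RIS elements. Lower bounds for personalized learning are available for convex losses [7].

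General stochastic optimization offers upper bounds in terms of an initial gap or distance [8–11], and lower bounds based on chain functions [12, 13]. A chain of length $n$ that keeps the gradient above $\epsilon$ has Lipschitz constant of order $\epsilon\sqrt n$. A gradient bound $G$ therefore limits its length to $O(G^2/\epsilon^2)$; the same restriction appears in [14]. These chains yield at most $G\sigma/\sqrt K$ in our setting and miss the factor $\sqrt{L/\lambda}$. The recent lower bounds for Lipschitz objectives in [15, 16] concern non-smooth problems and relaxed notions of stationarity.

In this paper, we determine how the optimal personalized error depends on $\lambda$. Theorem 1 gives a vanishing bound for SA-PFed (Stop-and-Anneal Personalized Federated learning). This algorithm keeps the personalized recursion of [1], stops the global model at a random round, and changes the step sizes and the precoder. Theorem 2, the main technical contribution, gives the matching lower bound. For small $\lambda$, it uses a chain that is longer by a factor $L/\lambda$, has bounded gradients, and stays hard after the penalty is added.

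## 2. System Model

There are $m$ devices with losses $F_i:\mathbb R^d\to\mathbb R$ and positive weights $\alpha_i$ summing to one. As in [1], the global and personalized objectives are

$$F(w)=\sum_i\alpha_iF_i(w),\qquad R_i(v;w)=F_i(v)+\frac\lambda2\|v-w\|^2,\qquad\lambda>0.$$

In round $t$, the parameter server (PS) receives

$$y_t=\sum_ih^i_tx^i_t+z_t,\qquad h^i_t=h^i_{UB,t}+\sum_{l=1}^N\overline{h^i_{UR,t,l}}\,\theta^i_{t,l}\,h^i_{RB,t,l}.$$

Here $|\theta^i_{t,l}|=1$ and $\mathbb E\|x^i_t\|^2\le P^i$. The noise $z_t$ is independent and centered, with variance $\sigma_c^2$ per entry. Devices know an estimate $\hat h$ of each link, and the downlink is error-free. Each of the $T$ rounds allows $\tau_v$ personalized steps, and we put $K=T\tau_v$.

**Error measure.** Let $(\bar w,\bar v^i)$ be the returned models. We bound both $\|\nabla R_i(\bar v^i;\bar w)\|^2$ and $\|\nabla F(\bar w)\|^2$.

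The statement in [1] uses a global minimizer $w^*$ in place of $\bar w$, which cannot be taken literally for non-convex losses. To see this, let every $F_i$ vanish outside one smooth well far from the starting point $0$. With exact gradients and an ideal channel, PROAR-PFed never moves. Its error $\lambda^2\|w^*\|^2$ is then arbitrarily large, while the bound of [1] does not depend on $w^*$.

Whenever $w^*$ can be located, our bounds transfer to it through

$$\|\nabla R_i(v;w^*)\|^2\le2\|\nabla R_i(v;\bar w)\|^2+2\lambda^2\|\bar w-w^*\|^2 .$$

Our lower bound covers both readings.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We set

$$\rho=(L-\lambda)_+,\quad\nu=|L-\lambda|,\quad\Lambda=L+\lambda,\quad\chi=\frac{\rho}{\sqrt{L\lambda}},\quad\bar\sigma^2=\sigma^2+\frac{G^2}K .$$

## 3. Algorithm Design

Assume that $4$ divides $T$ and that $K\ge64$.

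> **Algorithm 1: SA-PFed**
> 1. The PS draws $J$ uniformly from $\{0,\dots,T/2-1\}$.
> 2. In rounds $t<J$, the devices align their RISs and the global model is updated by (1).
> 3. The PS broadcasts $\bar w=w_J$.
> 4. In the remaining rounds, device $i$ runs (2) from $v=\bar w$, first with the search steps and then with the annealing steps. Its last iterate is $\bar v^i$.

**RIS phases and global model.** Each device sets $\arg\theta_l=\arg\hat h_{UB}+\arg\hat h_{UR,l}-\arg\hat h_{RB,l}$. Its effective real gain is $u^i_t=\mathrm{Re}(e^{-\jmath\arg\hat h^i_{UB,t}}h^i_t)$, with mean $\mu_i$ and variance $\varsigma_i^2$. Following [17], we correct only the phase of the instantaneous channel:

$$x^i_t=-\frac{\beta\alpha_i}{\mu_i}e^{-\jmath\arg\hat h^i_{UB,t}}\,\nabla F_i(w_t,\xi^i_t),\qquad w_{t+1}=w_t+\frac\eta\beta\,\mathrm{Re}\,y_t.\tag1$$

Given a positive $\Delta\ge F(w_0)-\inf F$, the parameters are

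$$\beta=\min_i\frac{\mu_i\sqrt{P^i}}{\alpha_iG},\quad V=\sum_i\alpha_i^2\Big(\sigma^2+\frac{\varsigma_i^2}{\mu_i^2}G^2\Big)+\frac{d\sigma_c^2}{\beta^2},\quad\eta=\min\Big\{\frac1L,\,2\sqrt{\frac{\Delta}{LVT}}\Big\}.$$

**Personalized model.** With a fresh sample $\xi$ at every step,

$$v\leftarrow v-\gamma\big(\nabla F_i(v,\xi)+\lambda(v-\bar w)\big).\tag2$$

Let $S=\lceil\log_2(2\min\{K,\Lambda/\nu\})\rceil$ and $\ell=\lfloor K/(4S)\rfloor$, with $1/0=\infty$. Then $\ell\ge2$, $\ell\ge K/(8S)$ and $S/\ell\le C$. The *search* phase has three cases.

- **(a)** If $4\nu\ell\le\Lambda$, take no step.
- **(b)** Otherwise, if $\lambda<L$, use $\gamma=\min\{1/(3L),\,G/(\sigma\sqrt{L\lambda K})\}$. The number of steps is uniform on $\{0,\dots,K/4-1\}$.
- **(c)** Otherwise, take $K/4$ steps, the $k$-th of size $1/(\Lambda+\nu k)$.

The *annealing* phase is a step-decay schedule [18] with $S$ stages. Stage $s$ takes $\ell$ steps of size $\gamma_s=2^{1-s}/\max\{\Lambda,4\nu\ell\}$.

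The two phases use at most $K/2$ steps, so they fit in the remaining rounds. Each device evaluates at most $K$ stochastic gradients in total.

## 4. Convergence Analysis

The first three assumptions are those of [1].

**Assumption 1.** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma^2$.

**Assumption 3.** $\mathbb E\|\nabla F_i(w,\xi)\|^2\le G^2$ for all $w$ and $i$.

We may therefore take $\sigma\le G$. The next assumption is used only for the global model. It holds for independent Rayleigh links with Gaussian estimation errors, as shown in Section 4.3.

**Assumption 4.** The gains $u^i_t$ are independent across devices and rounds, and independent of the samples and the noise. They have known means $\mu_i>0$ and finite variances $\varsigma_i^2$.

### 4.1 Convergence of Algorithm 1

**Theorem 1.** *Under Assumptions 1–3, for every $\lambda>0$, every device $i$ and every value of $\bar w$,*

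$$\mathbb E\big[\|\nabla R_i(\bar v^i;\bar w)\|^2\,\big|\,\bar w\big]\le C\Big(\underbrace{\frac{\chi G\bar\sigma}{\sqrt K}}_{\text{non-convexity error}}+\underbrace{\frac{\chi^2G^2}{K}}_{\text{optimization error}}+\underbrace{\frac{S^2\bar\sigma^2}{K}}_{\text{statistical error}}\Big).\tag3$$

*If Assumption 4 also holds, the power constraints are met and*

$$\mathbb E\|\nabla F(\bar w)\|^2\le\frac{4L\Delta}T+4\sqrt{\frac{L\Delta V}T}.\tag4$$

Fix $i$ and $\bar w$. Write $R=R_i(\cdot\,;\bar w)$ and $t_s=\ell\gamma_s$, and let $\mathcal B$ be the bracket in (3).

Say that $\phi$ has *curvature in $[a,b]$* if $\phi-\frac a2\|\cdot\|^2$ is convex and $\phi-\frac b2\|\cdot\|^2$ is concave. For $0<\gamma\le1/b$, the function $\frac12\|\cdot\|^2-\gamma\phi$ then has curvature in $[0,1-\gamma a]$. Hence

$$I-\gamma\nabla\phi\ \text{ is }(1-\gamma a)\text{-Lipschitz}.\tag5$$

The function $R$ has curvature in $[\lambda-L,\Lambda]$. Since $\|\nabla F_i\|\le G$, it has a minimizer $v^*$, and

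$$\|v^*-\bar w\|\le G/\lambda,\qquad R(\bar w)-R(v^*)\le G^2/(2\lambda).\tag6$$

**Lemma 1.** *Let $x_0$ be the output of the search phase. There is a random point $y_0$ with*

$$\mathbb E\big[\|\nabla R(y_0)\|^2+\|x_0-y_0\|^2/t_1^2\big]\le C\mathcal B .$$

*Proof.* In case (a), $\Lambda\le3\lambda$ and $t_1=\ell/\Lambda$. Taking $y_0=v^*$ gives $9G^2/\ell^2\le CS^2\bar\sigma^2/K$. In the other two cases, $t_1=1/(4\nu)$.

In case (c), let $e_k$ be the mean squared distance to $v^*$ after $k$ steps. By (5),

$$(\Lambda+\nu k)^2e_k\le(\Lambda+\nu(k-1))^2e_{k-1}+\sigma^2 .$$

Since $\Lambda^2e_0\le4G^2$, we get $\nu^2e_{K/4}\le C\bar\sigma^2/K$. Again take $y_0=v^*$.

In case (b), we use the Moreau envelope as in [9]. Let $\varphi(x)=\min_y\{R(y)+\rho\|y-x\|^2\}$, with minimizer $y(x)$. Then $\nabla R(y(x))=2\rho(x-y(x))$.

The function being minimized has curvature in $[\rho,3L]$, and its gradient at $x$ is $\nabla R(x)$. So (5) gives $\|x-\gamma\nabla R(x)-y(x)\|\le(1-\gamma\rho)\|x-y(x)\|$. Using $y(x)$ as a candidate at the next iterate $x^+$,

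$$\mathbb E[\varphi(x^+)\mid x]\le\varphi(x)-\gamma\rho^2\|x-y(x)\|^2+\rho\gamma^2\sigma^2 .$$

We have $\varphi\ge R(v^*)$. The candidates $\bar w$ and $v^*$, together with (6), give

$$\varphi(\bar w)-R(v^*)\le\min\Big\{\frac{G^2}{2\lambda},\frac{\rho G^2}{\lambda^2}\Big\}\le\frac{2\rho G^2}{L\lambda}.$$

Telescoping and averaging over the number of steps,

$$\rho^2\,\mathbb E\|x_0-y(x_0)\|^2\le\frac{8\rho G^2}{L\lambda\gamma K}+\rho\gamma\sigma^2\le\frac{24\rho G^2}{\lambda K}+\frac{9\chi G\sigma}{\sqrt K}.$$

This is at most $C\mathcal B$, because $\rho/\lambda\le\chi^2+\chi$ and $G/\sqrt K\le\bar\sigma$. For $y_0=y(x_0)$, the quantity in the lemma is $20$ times the left side. ∎

The next lemma is a discrete, weakly convex form of a classical gradient-flow estimate that goes back to Brézis (see [19]).

**Lemma 2.** *Let $z_{k+1}=z_k-\gamma\nabla R(z_k)$, where $\gamma\le1/\Lambda$, $t=\ell\gamma$ and $\rho t\le1/4$. For every $y$,*

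$$\|\nabla R(z_\ell)\|^2\le e^{6\rho t+\gamma\Lambda+2/\ell}\big(\|\nabla R(y)\|^2+\|z_0-y\|^2/t^2\big).$$

*Proof.* Put $g_k=\nabla R(z_k)$, $e_k=\|z_k-y\|^2$ and $r_k=R(z_k)-R(y)$. Let $a=1+\gamma\rho$ and $b=1-\gamma\Lambda/2\ge1/2$.

Smoothness gives $r_k-r_{k+1}\ge\gamma b\|g_k\|^2$, and (5) gives $\|g_{k+1}\|\le a\|g_k\|$. Thus, for $k\le\ell$,

$$r_k\ge r_\ell+(\ell-k)\gamma ba^{-2\ell}\|g_\ell\|^2 .$$

The lower curvature bound gives $\langle g_k,z_k-y\rangle\ge r_k-\rho e_k/2$. Hence

$$e_{k+1}\le ae_k-2\gamma r_k+\gamma^2\|g_k\|^2\le ae_k-2\gamma r_{k+1}.$$

Let $t'=\gamma\sum_{k=0}^{\ell-1}a^k$, so that $t'\le a^\ell t$ and $\rho t'=a^\ell-1$. Unrolling the last inequality,

$$a^\ell e_0\ge e_\ell+2t'r_\ell+t^2(1-1/\ell)\,b\,a^{-2\ell}\|g_\ell\|^2 .$$

Also $r_\ell\ge-\|\nabla R(y)\|\sqrt{e_\ell}-\rho e_\ell/2$, which implies

$$e_\ell+2t'r_\ell\ge-t'^2\|\nabla R(y)\|^2/(2-a^\ell).$$

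Combine the last two displays, using $a^\ell\le e^{\rho t}$, $\ 2-a^\ell\ge e^{-2\rho t}$, $\ b\ge e^{-\gamma\Lambda}$ and $1-1/\ell\ge e^{-2/\ell}$. ∎

*Proof of Theorem 1.* Let $x_s$ be the iterate after annealing stage $s$. Let $y_s$ be the point reached from $x_{s-1}$ when that stage is run with exact gradients.

By (5) and unbiasedness, one step multiplies the mean squared distance between the two trajectories by at most $(1+\gamma_s\rho)^2$ and adds at most $\gamma_s^2\sigma^2$. Since $\rho t_s\le1/4$,

$$\mathbb E\|x_s-y_s\|^2\le2t_s^2\sigma^2/\ell .$$

Put $A_s=\mathbb E\|\nabla R(y_s)\|^2$ and $\kappa_s=6\rho t_s+\gamma_s\Lambda+2/\ell$. Apply Lemma 2 pathwise with $y=y_{s-1}$, and use Lemma 1 for $s=1$:

$$A_1\le Ce^{\kappa_1}\mathcal B,\qquad A_s\le e^{\kappa_s}\big(A_{s-1}+8\sigma^2/\ell\big)\quad(s\ge2).$$

Since $\sum_s\kappa_s\le5+2S/\ell\le C$, we obtain $A_S\le C(\mathcal B+S\sigma^2/\ell)\le C\mathcal B$. The choice of $S$ ensures $\Lambda t_S\le1$. Therefore $\mathbb E\|\nabla R(x_S)\|^2\le2A_S+4\sigma^2/\ell$, which proves (3).

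For (4), note first that $\mathbb E\|x^i_t\|^2\le(\beta\alpha_iG/\mu_i)^2\le P^i$. Given $w_t$, the vector $-\mathrm{Re}\,y_t/\beta$ has mean $\nabla F(w_t)$ and variance at most $V$. As in [8], smoothness gives

$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\tfrac\eta2\,\mathbb E\|\nabla F(w_t)\|^2+\tfrac12L\eta^2V .$$

Averaging over $J$ bounds the left side of (4) by $4\Delta/(\eta T)+L\eta V$. Substituting $\eta$ completes the proof. ∎

Bound (3) applies to the returned model rather than the best iterate, and it vanishes for every $\lambda$. The channel noise error and global model update error of [1] do not appear. The channel enters only through (4), which also vanishes.

### 4.2 A Matching Lower Bound

Call an algorithm *admissible* if each device queries at most $K$ points, seeing the loss and gradient of a fresh sample at each one. Randomization, computation and error-free communication are unrestricted.

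**Theorem 2.** *Let $m\ge3$, $\alpha_i=1/m$ and $0\le\sigma\le G$, and let $d$ be large enough in terms of $K,L,\lambda,G,\sigma$. Consider the instances of Assumptions 1–3 in which $F$ is convex with unique minimizer $w^*=0$. For every admissible algorithm, the worst-case value of each of*

$$\mathbb E\|\nabla R_1(\bar v^1;w^*)\|^2\qquad\text{and}\qquad\mathbb E\big[\|\nabla F(\bar w)\|^2+\|\nabla R_1(\bar v^1;\bar w)\|^2\big]$$

*is at least*

$$c\,\min\Big\{\frac{\chi G\sigma}{\sqrt K}+\frac{\chi^2G^2}K+\frac{\sigma^2}K,\ \ \frac{G^2}{\log^2(e+L/\lambda)}\Big\}.\tag7$$

We follow the plan of [12, 13]: build a chain, reveal each new coordinate with small probability, and rotate the chain at random. Our chain has only $O(B)$ of its $n$ links active at any point, and a Lipschitz *progress meter* selects them.

The square-root profile in the meter is borrowed from factorizations of the prefix-sum matrix [20], and its smoothing follows [21]. The function $D$ below adapts the smoothed indicator of [13], in a product form that also appears in [22].

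For $0\le q\le n$, let $X_q=\{x\in\mathbb R^n:|x_j|<1\text{ for all }j>q\}$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. For all positive integers $n\ge B$ with $\log(e+n/B)\le\sqrt B$, there are $C^1$ functions $f,D:\mathbb R^n\to\mathbb R$ such that:*

1. *$\|\nabla f\|\le C_0\sqrt B$, $\ \nabla f$ is $C_0$-Lipschitz, and $\|\nabla D\|\le C_0$.*
2. *$\partial_jf\le0$ everywhere, with equality when $x_j\ge C_0\sqrt{n/B}$.*
3. *On $X_q$, both $f$ and $D$ depend only on the coordinates $j\le q+1$, and $f+D$ depends only on the coordinates $j\le q$.*
4. *$\|\nabla f(x)\|\ge1/2$ whenever $x_n<1$.*

*Proof.* Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\omega(r)=\Psi(4-|r|),\qquad\Phi(r)=\int_{-\infty}^r\Psi(u+3)\Psi(6-u)\,du,\qquad H_B(y)=\sqrt{B+\|y_+\|^2}.$$

Then $\omega=1$ on $[-3,3]$, $\Phi$ is bounded, and $\Phi'=1$ on $[-2,5]$. The gradient $\nabla H_B(y)=y_+/H_B(y)$ is nonnegative, has norm at most $1$, and is $B^{-1/2}$-Lipschitz.

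**Step 1: the progress meter.** For $0\le k\le n$, let $a^k_j=\sqrt{2(k-j+1)_+/B}$. Define

$$p_0(x)=\max_{0\le k\le n}\Big\{k-\sqrt B\,H_B\big(a^k-(x-\mathbf 1)_+\big)\Big\},\qquad p(x)=\min_y\big\{p_0(y)+\|y-x\|^2\big\}.$$

The function $p_0$ is coordinatewise nondecreasing and $\sqrt B$-Lipschitz, with values in $[-B,n]$. Write $-(x_j-1)_+=\min\{0,1-x_j\}$ and use the monotonicity of $H_B$. This shows that $p_0$ is a finite maximum of functions with $1$-Lipschitz gradients, so $p_0+\frac12\|\cdot\|^2$ is convex.

The minimizer $y(x)$ is therefore unique and $2$-Lipschitz in $x$. Hence $\nabla p=2(x-y(x))$ is $6$-Lipschitz. The envelope inherits monotonicity and the Lipschitz constant:

$$\nabla p\ge0,\qquad\|\nabla p\|\le\sqrt B,\qquad p_0-B/4\le p\le p_0.\tag8$$

We need two more properties.

*(P1) On $X_q$, we have $p\le q$, and $p$ depends only on the first $q$ coordinates.* For $k>q$,

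$$B\sum_{j>q}(a^k_j)^2=(k-q)(k-q+1)\ge(k-q)^2,$$

so $p_0\le q$ on $X_q$. Moreover, $p_0$ is nondecreasing in $y_j$ and constant for $y_j\le1$. Thus $y_j(x)=x_j$ for $j>q$, and these coordinates do not affect the minimum.

*(P2) With $A=\sqrt{2n/B}$, we have $\partial_jp(x)=0$ when $x_j\ge1+2A$.* The function $p_0$ is $A$-Lipschitz in each coordinate. Comparing $y(x)$ with the point whose $j$-th coordinate is replaced by $x_j$ gives $|y_j(x)-x_j|\le A$. Since $p_0$ is constant in $y_j$ on $[1+A,\infty)$, the same comparison then gives $y_j(x)=x_j$.

**Step 2: the functions.** Let $\psi(r)=\Psi(r)(2+\sqrt{2r+8})$ for $r\ge0$, and $\psi(r)=0$ otherwise. Put $x_0=2$ and $o_j=\Psi(x_j-1)$. For $s\le n$, define

$$b_j(s)=\psi\Big(\frac{s-j}B\Big)-1,\qquad W_j(x,s)=\omega\Big(\frac{s-j}B\Big)\,o_{j-1}\,\Phi(x_j),\qquad W=\sum_{j=1}^nW_j,$$

$$U(x,s)=H_B(b(s)-x)+H_1(-\mathbf 1-x)-W(x,s).$$

Step 3 shows that $|\partial_sU|\le M$ for an absolute constant $M$. Set

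$$f(x)=U(x,p(x))-Mp(x),\qquad D(x)=\sum_{j=1}^nW_j(x,p(x))\prod_{l=j}^n(1-o_l).$$

**Step 3: property 1.** For $r\ge0$, we have $|\psi'(r)|\le C(1+r)^{-1/2}$ and $|\psi''(r)|\le C(1+r)^{-3/2}$. Summing over $j$,

$$\|b'(s)\|^2\le\frac{C\log(e+n/B)}B\le CB^{-1/2},\qquad\|b''(s)\|^2\le CB^{-3}.$$

By (8), the Jacobian $b'(p)\nabla p^{\mathsf T}-I$ of $x\mapsto b(p(x))-x$ has norm at most $CB^{1/4}$ and is $C$-Lipschitz. So the gradient of $H_B(b(p(x))-x)$ has norm at most $CB^{1/4}$. Its Lipschitz constant is at most $C+(CB^{1/4})^2B^{-1/2}\le C$.

At most $8B+1$ terms of $W$ are nonzero, and each involves two adjacent coordinates. Therefore

$$\|\nabla_xW\|\le C\sqrt B,\quad\|\nabla_x^2W\|\le C,\quad|\partial_sW|\le C,\quad\|\partial_s\nabla_xW\|\le\frac C{\sqrt B},\quad|\partial_s^2W|\le\frac CB.$$

These estimates give $|\partial_sU|\le M$. With (8) and the chain rule, they also give both claims about $f$.

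For $D$, the weights $o_{j-1}\prod_{l\ge j}(1-o_l)$, $1\le j\le n+1$, telescope to $1$. Hence $D$ is a weighted mean of $0$ and the numbers $\omega((p-j)/B)\Phi(x_j)$. These numbers and their gradients are bounded by $C$.

With these numbers held fixed, $|\partial D/\partial o_k|\le C\prod_{l>k}(1-o_l)$. Also $\Psi'^2\le C\Psi$, because $\Psi\ge0$ has a bounded second derivative. Consequently

$$\|\nabla D\|^2\le C+C\sum_ko_k\prod_{l>k}(1-o_l)\le C .$$

**Step 4: properties 2 and 3.** At $s=p(x)$,

$$-\nabla f=\nabla H_B(b(s)-x)+\nabla H_1(-\mathbf 1-x)+\nabla_xW+(M-\partial_sU)\nabla p.\tag9$$

All four vectors are coordinatewise nonnegative. Their $j$-th entries vanish when $x_j\ge C_0\sqrt{n/B}$, by (P2) and the bound $b_j\le1+\sqrt{2n/B+8}$. This proves property 2.

On $X_q$, (P1) gives $b_j(p)=-1$ for $j>q$. Neither $H$ term then involves those coordinates. Further, $o_j=0$ for $j>q$. Thus $W_j=0$ for $j>q+1$, and $W_{q+1}$ cancels in $f+D$. This proves property 3.

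**Step 5: property 4.** Suppose that $x_n<1$ and $\|\nabla f(x)\|<1/2$. Let $s=p(x)$ and $k=\lfloor s\rfloor+3B$. Since $s\ge-5B/4$, we have $k>0$. Each vector in (9) has norm below $1/2$, so

$$\|(b(s)-x)_+\|^2<B,\qquad x_j>-2\ \text{ for all }j.\tag{10}$$

There is an index $j_0$ with $x_{j_0}\ge2$ and $s-2B<j_0\le\max\{s-B,0\}$. If $s<2B$, take $j_0=0$. Otherwise, the $B$ integers in $(s-2B,s-B]$ all have $b_j(s)>4$. By (10), one of them has $b_j(s)-x_j<1$.

Now let $j_0<j\le\min\{k,n\}$, so that $\omega((s-j)/B)=1$. If $x_{j-1}\ge2$, then (9) gives $\Phi'(x_j)<1/2$. Since $x_j>-2$, this forces $x_j>5$. By induction, $x_j>5$ for all these $j$. As $x_n<1$, it follows that $k<n$.

For $j\le k$, put $r=(s-j)/B$, so that $a^k_j\le\sqrt{2r+8}$.

- If $r\ge1$, then $1+a^k_j\le b_j(s)$.
- If $r<1$, then $j>j_0$ and $1+a^k_j<5<x_j$.

For $j>k$, we have $a^k_j=0$. In every case, $(a^k_j-(x_j-1)_+)_+\le(b_j(s)-x_j)_+$. By (8) and (10),

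$$s=p(x)\ge k-\sqrt2\,B-B/4>s,$$

a contradiction. ∎

*Proof of Theorem 2.* Give device 2 the negatives of the sample losses of device 1. Give every other device the deterministic Huber loss with gradient $\min\{L,G/\|w\|\}\,w$. Then $F$ is convex, $w^*=0$, and

$$\|\nabla F(w)\|\ge\tfrac13\min\{L\|w\|,G\}.\tag{11}$$

At most $2K$ queries carry information about $F_1$. It remains to choose $F_1$.

**Step 1: the term $\sigma^2/K$.** Let $F_1(v,\xi)=\sigma\xi v_1$, where $\xi\in\{-1,1\}$ has mean $\pm1/(8\sqrt K)$. By Pinsker's inequality, the two laws of $2K$ samples are within total variation $1/4$.

For $w\in\{0,\bar w\}$, the first entry of $\nabla R_1(\bar v^1;w)$ is $\sigma\,\mathbb E\xi$ plus a number computed by the algorithm. Le Cam's two-point bound shows that both worst-case errors are at least $c\sigma^2/K$. This settles $\lambda\ge L$, so assume $\lambda<L$ from now on.

**Step 2: the instance.** Take $f,D$ from Lemma 3, with $B,n$ chosen below. Let $Q$ be a uniformly random $d\times n$ matrix with orthonormal columns. Put $r_0=2C_0n/\sqrt B$. For $r_1>r_0$, define

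$$\Pi(v)=\omega(3\|v\|/r_1)\,v,\qquad f_Q=f(Q^{\mathsf T}\Pi(\cdot)),\qquad D_Q=D(Q^{\mathsf T}\Pi(\cdot)).$$

The map $\Pi$ is the identity for $\|v\|\le r_1$ and has norm at most $2r_1$. Its Jacobian is bounded by $C$ and is $C/r_1$-Lipschitz. Since $r_1\ge\sqrt B$, property 1 holds for $f_Q,D_Q$ with an absolute constant $C_1$. Choose

$$\tilde\lambda=C_1\lambda/\rho,\qquad r_1=r_0+(C_1\sqrt B+1)/\tilde\lambda .$$

For $\epsilon>0$, set $\delta=C_1\epsilon/\rho$ and $1/\pi=1+\sigma^2/(2C_1^2\epsilon^2)$. With $\xi\sim\mathrm{Bernoulli}(\pi)$, let

$$F_1(v)=\epsilon\delta f_Q(v/\delta)-\frac\lambda2\|v\|^2+\frac\lambda2(\|v\|-\delta r_0)_+^2,$$

$$F_1(v,\xi)=F_1(v)+(1-\xi/\pi)\,\epsilon\delta D_Q(v/\delta).$$

The first term of $F_1$ has curvature in $[-\rho,\rho]$. The other two together have curvature in $[-\lambda,0]$. So $F_1$ is $L$-smooth. The stochastic gradient is unbiased, with variance at most $C_1^2\epsilon^2(1/\pi-1)=\sigma^2/2$.

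Take $n=\lfloor L/\lambda\rfloor B$. For an absolute constant $C_2$,

$$\|\nabla F_1\|\le C_1\epsilon\sqrt B+\lambda\delta r_0\le C_2\,\epsilon\sqrt B\,L/\rho .$$

With $B=\lfloor(G\rho/(2C_2L\epsilon))^2\rfloor$, this is at most $G/2$, and Assumption 3 holds. Suppose that

$$\epsilon^2\le cE_2,\qquad E_2:=\Big(\frac{G\rho}{L\log(e+L/\lambda)}\Big)^2 .$$

For small enough $c$, the hypothesis of Lemma 3 is then met, $\epsilon\le G$, and $n\asymp\chi^2G^2/\epsilon^2$.

**Step 3: the penalty creates no early stationary point.** We claim that

$$(Q^{\mathsf T}\Pi(v))_n<1\quad\Longrightarrow\quad\|\nabla R_1(\delta v;0)\|\ge\epsilon/6.\tag{12}$$

Write $\nabla R_1(\delta v;0)=\epsilon g$, where $g=\nabla f_Q(v)+\vartheta v$ and $\vartheta=\tilde\lambda(1-r_0/\|v\|)_+$. If $\|v\|\le r_0$, property 4 applies directly. If $\|v\|\ge r_1$, then $\|g\|\ge1$ by the choice of $r_1$.

In the remaining case, let $x=Q^{\mathsf T}v$ and $I=\{j:x_j>0,\ \partial_jf(x)<0\}$. Property 2 gives $\sum_{j\in I}x_j^2\le r_0^2/4$. Let $v'$ be the projection of $v$ orthogonal to the columns of $Q$ indexed by $I$. Then $\|v'\|\ge\|v\|/2$, and

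$$\langle g,v'\rangle=\sum_{j\notin I}x_j\,\partial_jf(x)+\vartheta\|v'\|^2\ge\vartheta\|v'\|^2 .$$

Thus $\vartheta\|v\|\le2\|g\|$. Property 4 gives $1/2\le\|g\|+\vartheta\|v\|\le3\|g\|$, which proves (12).

**Step 4: the algorithm advances slowly.** List the informative queries as $\delta v_1,\dots,\delta v_{2K}$, padding if necessary, and put $\delta v_{2K+1}=\bar v^1$. Let $\xi_t$ be the sample at query $t$, and let $q_t=\min\{n,\xi_1+\dots+\xi_t\}$. Condition on the samples and on the algorithm's random seed.

Consider an auxiliary run in which query $t$ is answered after zeroing the columns of $Q$ beyond $q_t$. In this run, $v_t$ depends only on the first $q_{t-1}$ columns. Given these columns, each later one is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Markov's inequality and a union bound,

$$Q^{\mathsf T}\Pi(v_t)\in X_{q_{t-1}}\quad\text{for all }t\le2K+1,$$

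except with probability $4r_1^2n(2K+1)/(d-n)$. This is at most $1/4$ for large $d$.

On this event, property 3 shows that the true and auxiliary sample losses agree in a neighborhood of every query. By induction, the two runs coincide.

Next, $\Pr(q_{2K}=n)\le2K\pi/n$, and $n/\pi\asymp\chi^2G^2(\epsilon^{-2}+\sigma^2\epsilon^{-4})$. This probability is therefore at most $1/4$ if

$$\epsilon^2\le cE_1,\qquad E_1:=\frac{\chi G\sigma}{\sqrt K}+\frac{\chi^2G^2}K .$$

Take $\epsilon^2=c\min\{E_1,E_2\}$. By (12), $\|\nabla R_1(\bar v^1;0)\|\ge\epsilon/6$ with probability at least $1/2$. By averaging, the same holds for some fixed $Q$.

On that event, there are two cases. If $\lambda\|\bar w\|\le\epsilon/12$, then $\|\nabla R_1(\bar v^1;\bar w)\|\ge\epsilon/12$. Otherwise, (11) gives $\|\nabla F(\bar w)\|\ge\epsilon/36$. Both errors are thus at least $c\min\{E_1,E_2\}$.

**Step 5: combining the bounds.** If $\lambda\le L/2$, then $E_2\ge G^2/(4\log^2(e+L/\lambda))$. If $L/2<\lambda<L$, then $E_2\ge c\chi^2G^2$ and $E_1\le2\chi^2G^2+\sigma^2/K$. In that case

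$$E_1\le C\big(\min\{E_1,E_2\}+\sigma^2/K\big).$$

In both cases, Steps 1 and 4 together give (7). ∎

### 4.3 The Optimal Rate and the Role of the RIS

Let $m\ge3$ and $\alpha_i=1/m$. Let $\mathcal E_K$ be the minimax value of $\mathbb E\|\nabla R_1(\bar v^1;w^*)\|^2$ over admissible algorithms that are told $w^*$, maximized over the dimension. Bound (3) holds for every center $\bar w$, including $w^*$. Also, $S\le3$ when $\lambda\notin(L/2,2L)$. Comparing (3) with (7) gives the following.

**Corollary 1.** *Under Assumptions 1–3, for $K\ge64$:*

1. *If $\lambda\le L/2$ and $K\ge(L/\lambda)\log^4(e+L/\lambda)$, then*
$$\mathcal E_K\asymp G\sigma\sqrt{\frac L{\lambda K}}+\frac{LG^2}{\lambda K}.$$
2. *If $L/2<\lambda<2L$ and $K\ge G^2/\sigma^2$, then*
$$c\Big(\frac{\chi G\sigma}{\sqrt K}+\frac{\sigma^2}K\Big)\le\mathcal E_K\le C\Big(\frac{\chi G\sigma}{\sqrt K}+\frac{S^2\sigma^2}K\Big).$$
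3. *If $\lambda\ge2L$ and $K\ge G^2/\sigma^2$, then $\mathcal E_K\asymp\sigma^2/K$.*

*In particular, for every $\lambda<L$, every $\sigma>0$ and all large $K$,*

$$\mathcal E_K\asymp\frac{L-\lambda}{\sqrt{L\lambda}}\cdot\frac{G\sigma}{\sqrt K}.$$

The RIS size affects only (4). Suppose that all links and estimation errors are independent, centered and circularly symmetric Gaussian, with laws that do not depend on the round, the element or $N$. For each link, put $Z=he^{-\jmath\arg\hat h}$. Its mean is real and positive, because $\mathbb E[h\mid\hat h]$ is a positive multiple of $\hat h$.

The phase rule gives $u^i_t=\mathrm{Re}\big(Z_{UB}+\sum_l\overline{Z_{UR,l}}Z_{RB,l}\big)$, a sum of independent terms. Assumption 4 therefore holds with $\mu_i=\Theta(N)$ and $\varsigma_i^2=O(N)$, where the constants depend on the link statistics. With equal powers $P$,

$$V=\frac{\sigma^2}m+O\Big(\frac{G^2}{mN}+\frac{d\sigma_c^2G^2}{m^2N^2P}\Big).$$

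The guarantee thus improves with $N$, whereas the bound in [1] grows like $N^2$.

Finally, suppose that $\lambda<L$, $\sigma>0$ and $L\Delta V\tau_v\le\chi^2G^2\sigma^2$. For large $T$, the sum of (3) and (4) is then $O(\chi G\sigma/\sqrt K)$. By the second part of Theorem 2, Algorithm 1 is order-optimal for the joint task without knowing $w^*$, even against algorithms with ideal links.

## 5. Conclusion

Non-convex personalized over-the-air learning needs no error floor. For $\lambda<L$, its optimal error is of order $(L-\lambda)G\sigma/\sqrt{L\lambda K}$, and neither more devices nor better links can improve this worst case. The rate changes from $K^{-1/2}$ to $K^{-1}$ as $\lambda$ crosses $L$.

The upper bound concerns the rescheduled algorithm, which uses the problem constants, and not PROAR-PFed as originally tuned. Near $\lambda=L$, our bounds on the $\sigma^2/K$ term differ by a factor $S^2=O(\log^2K)$. We do not claim tightness in small dimension or below the budgets stated in Corollary 1.

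## References

[1] J. Mao and A. Yener, "Personalized over-the-air federated learning with personalized reconfigurable intelligent surfaces," arXiv:2401.12149, 2024.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[4] T. Li, S. Hu, A. Beirami, and V. Smith, "Ditto: Fair and robust federated learning through personalization," *ICML*, 2021.

[5] M. Xiang, N. Michelusi, Y. C. Eldar, and L. Su, "Over-the-air federated learning in heterogeneous mobile wireless networks," arXiv:2609.32832, 2026.

[6] H. Wen et al., "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[7] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," *NeurIPS*, 2020.

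[8] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[9] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[10] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[11] D. J. Foster et al., "The complexity of making the gradient small in stochastic convex optimization," *COLT*, 2019.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[15] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," arXiv:2609.17780, 2026.

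[16] J. Li and S. Pan, "Optimal oracle complexity for weakly convex optimization," arXiv:2608.03246, 2026.

[17] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, 2020.

[18] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," *NeurIPS*, 2019.

[19] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2008.

[20] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," *ICML*, 2023.

[21] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[22] Y. Liang and L. Luo, "On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization," arXiv:2610.21692, 2026.
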